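# Finite-Memory Logging of Controlled Markov Chains: Memory and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number of samples needed to learn a finite controlled Markov chain depends on the memory of the logging policy. The task is to observe each state-control pair a prescribed number of times, and the benchmark is the best policy with access to the entire history. We prove that on every communicating chain with $d$ states, some time-homogeneous policy with $q$ memory states comes within a factor $\tilde O(d^{1/q})$ of this benchmark. The policy can be computed from the transition matrices in randomized polynomial time. We also construct chains on which every policy with $q$ memory states loses a factor $\tilde\Omega(d^{1/(2q-1)})$. For each polynomial loss, these bounds determine the worst-case memory requirement to within one bit. For a polylogarithmic loss, $\log_2\log d-\log_2\log\log d\pm O(1)$ bits are necessary and sufficient. We apply the results to the estimation of transition matrices and to optimal policy recovery.

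**Keywords:** controlled Markov chains, non-Markovian policies, finite-state controllers, sample complexity, cover times

## 1. Introduction

This paper quantifies the value of memory in collecting data from a finite controlled Markov chain (CMC). The data are one trajectory $\{X_i,a_i\}$ of states and controls, with the controls chosen by a logging policy. We ask:

> *How much must a logging policy remember in order to be nearly as sample efficient as one that remembers everything?*

For a chain with $d$ states, the answer is about $\log\log d$ bits. This is exponentially less than the space needed to store the name of one state.

The question arises from Banerjee, Honnappa and Rao (2022), who bound the sample complexity of estimating a CMC under non-Markovian logging. Following Mutti, De Santi and Restelli (2022), they argue that such policies matter when only one finite trajectory is available. They also give an example in which a designed periodic control sequence speeds up learning. This leaves open how large the gain from memory can be, and how much memory it takes to realize it.

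A line with $d$ states and the controls "left" and "right" shows that the gain can be large. Every stationary policy produces a birth-death chain, whose round trip between the two ends takes expected time $\Omega(d^2)$. A policy that remembers its direction takes fewer than $2d$ steps. On a general CMC the best policy may keep track of everything it has sampled, and it is not evident that a small memory can compete.

### Contributions

We compare policies by the time they need to collect prescribed numbers of samples from all state-control pairs.

1. **A small memory suffices (Theorem 1).** On every communicating CMC, some policy with $q$ memory states is within a factor $\tilde O(d^{1/q})$ of the best history-dependent policy. Each added bit thus takes the square root of the polynomial factor. The policy uses no clock, and we make no mixing assumption.

2. **This memory is necessary (Theorem 2).** On some CMCs with two controls, every policy with $q$ memory states loses a factor $\tilde\Omega(d^{1/(2q-1)})$. The two exponents agree at $q=1$. For $q\ge2$ we do not determine the exact exponent, but the gap corresponds to less than one bit (Corollary 1).

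3. **Both statements carry over to estimation (Propositions 1 and 2).** The upper bound holds for the empirical estimator of the transition matrices, and the lower bound holds for every estimator.

As in locally optimal experimental design, both our policy and the benchmark may depend on the CMC. The benchmark therefore includes every procedure that learns as it logs.

Two ideas drive the proofs. First, when several journeys share one memory state, the policy forgets which of them it is on, so origins and destinations are re-paired in an uncontrolled way. If there are many origins and few destinations, Foster's theorem shows that any re-pairing is good enough. Second, a policy that crosses a long stretch of states efficiently must carry its direction of travel through the places on the way. Nesting such stretches forces an additional memory state at each level.

### Related Literature

**Estimation from one trajectory.** Billingsley (1961) laid the foundations for Markov chains, and Wolfer and Kontorovich (2021) obtained minimax rates. Chan, Ding and Li (2021) related learning to the time needed to visit every state many times. Banerjee et al. (2022) treat CMCs. These works bound the sample size for a given data-generating process.

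**Active sampling.** Tarbouriech et al. (2020) and Gu, Mitra and Javidi (2026) design policies for model estimation against benchmarks defined by stationary occupancy measures. Tarbouriech et al. (2021) study the collection of prescribed samples in a reset-free model. Al-Marjani, Tirinzoni and Kaufmann (2023) give a flow lower bound in the episodic case, and our $\Phi(b)$ below is its reset-free analogue. These papers do not restrict the memory of the sampler.

**Memory in covering problems.** Optimal covering by a controlled walk is PSPACE-hard (Haslegrave, Sauerwald and Sylvester 2022); see also Nawaz and Ornik (2022). Rohwedder and Zenklusen (2026) construct compact, logarithmically approximate policies for submodular objectives. Their setting has a finite horizon, and the time index is available to the policy. The closest precedent for our construction is the lifting of Markov chains (Diaconis, Holmes and Neal 2000; Chen, Lovász and Pak 1999), where added states carry flows that accelerate mixing. Our repeated thinning of a set of representatives follows the pattern of Frieze, Galbiati and Maffioli (1982) for the asymmetric travelling salesman problem. We also use the known comparison of a non-reversible chain with its symmetrization (see Gaudillière and Landim 2014).

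### Outline

Section 2 gives the definitions. Section 3 states the two theorems and sketches their proofs. Section 4 contains the applications, and Section 5 lists open questions. Complete proofs are in the appendices.

## 2. Preliminaries

*Notations.* The state space $\chi$ has $d$ elements and the control space $\mathbb I$ has $k$. For a pair $e=(s,l)$, write $M_e=M^{(l)}(s,\cdot)$ for the law of the next state. Let $N_e(m)$ be the number of times $e$ is used in the first $m$ steps. For a nonnegative vector $f$, let $|f|$ be the sum of its entries. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $q$ and $\log(dk)$.

Throughout, the CMC is *communicating*: each state can be reached from every other under some policy.

**Definition 1.** A *$q$-state policy* has a memory $Y_i\in\{0,\dots,q-1\}$ with a fixed initial value. At time $i$ it draws $(a_i,Y_{i+1})$ from a distribution that depends only on $(X_i,Y_i)$.

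The $1$-state policies are the stationary randomized ones. A Markov policy that varies with period $q$ is a $q$-state policy, so a clock is counted as memory.

**Definition 2.** Let $b=(b_e)$ be a vector of positive integers, called *quotas*. Let $m_q(b,\delta)$ be the least $m$ for which some $q$-state policy satisfies
$$\mathbb P\big(N_e(m)\ge b_e\text{ for all }e\big)\ge1-\delta$$
from every initial state. Define $m_\infty(b,\delta)$ in the same way, allowing all randomized history-dependent policies. The *price of $q$ memory states* is
$$\Gamma_q(d,k)=\sup\frac{m_q(b,1/4)}{m_\infty(b,1/4)},$$
where the supremum is over all quotas and all communicating CMCs with at most $d$ states and $k$ controls.

### 2.1 Flows and Tours

A *flow* is a nonnegative vector $f$ indexed by pairs. Its divergence is
$$\operatorname{div}f(t)=\sum_l f_{(t,l)}-\sum_e f_eM_e(t).$$
A *circulation* is a flow with zero divergence. Under any policy, the expected pair counts between integrable stopping times $\sigma\le\tau$ form a flow. Its divergence is the law of $X_\sigma$ minus the law of $X_\tau$.

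Two quantities govern sample collection. The first is the long-run cost of the quotas,
$$\Phi(b)=\min\{|y|:\ y\text{ is a circulation and }y\ge b\}.$$
For the second, fix a root $r\in\chi$. A *tour* starts at $r$, uses every pair at least once, and returns to $r$. Let $\mathcal T$ be the least expected length of a tour over all history-dependent policies. It is the value of a finite stochastic shortest path problem, so it is attained.

**Lemma 1.** *For all $b$ and $\delta$,*
$$m_\infty(b,\delta)\ge(1-\delta)\Phi(b)-\mathcal T\qquad\text{and}\qquad \max\{\Phi(b),\mathcal T\}\le4\,m_\infty(b,1/2).$$

The proof is in Appendix E.1.

## 3. Memory and Sample Complexity

Our first theorem shows that limited memory costs almost nothing in the term $\Phi(b)$, and bounds its cost in the term $\mathcal T$. Put
$$A_q(d)=q\,(q+\ln d)\,d^{1/q}.$$

**Theorem 1.** *For every communicating CMC, all quotas $b$, every $q\ge1$ and all $\eta,\delta\in(0,1)$,*
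$$m_q(b,\delta)\le(1+\eta)\,\Phi(b)+\frac{C}{\eta^2}\,A_q(d)\,\mathcal T\,\ln\frac{2dk}{\delta}.$$
*A policy attaining this bound can be computed from the transition matrices in randomized polynomial time.*

### 3.1 Sketch of Proof of Theorem 1

**STEP 1.** Memory state $0$ carries a circulation of mass at most $\mathcal T$ that crosses every cut. Viewing it as an electrical network, we find about $d/B$ landmarks, with $B=d^{1/q}$, such that every state is within resistance $O(B)$ of a landmark.

**STEP 2.** Each further memory state reduces the number of landmarks by a factor $B$. We choose a sparse random set of landmarks as sinks, and send a flow of rate about $1/B$ from the others to the sinks. An optimal tour shows that this flow and its return together have mass at most $\mathcal T$.

**STEP 3.** By Foster's theorem, all but a few sources are then within resistance $\tilde O(B)$ of a single sink. The sinks and the exceptions become the next landmarks. After $q-1$ rounds only the root remains.

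**STEP 4.** We join the flows into one Markov chain on $\chi\times\{0,\dots,q-1\}$. Resistances bound its hitting times, and a renewal argument bounds the time to meet the quotas.

### 3.2 Lower Bound on the Price of Memory

**Theorem 2.** *For all positive integers $d,q,n$, there is a communicating CMC with at most $d$ states and two controls such that, for the uniform quotas $b\equiv n$,*
$$m_q(b,1/4)\ge c\,q^{-6}\,d^{1/(2q-1)}\;m_\infty(b,1/4).$$

Combining the two theorems with Lemma 1 gives the main conclusion.

**Corollary 1.** *For $k\ge2$ and $1\le q\le\log_2d$,*
$$c\,q^{-6}\,d^{1/(2q-1)}\ \le\ \Gamma_q(d,k)\ \le\ C\,q\,d^{1/q}\,\ln d\,\ln(dk).$$

Suppose $k$ is at most polynomial in $d$, and measure memory in bits, as $\log_2q$. Three consequences follow.

- The price of stationary policies is $\tilde\Theta(d)$.
- For a price $\tilde O(d^\gamma)$ with fixed $\gamma\in(0,1)$, it suffices to have $\lceil\log_2(1/\gamma)\rceil$ bits, and more than $\log_2(1/\gamma)-1$ bits are necessary.
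- For a polylogarithmic price, $\Theta(\log d/\log\log d)$ memory states are necessary and sufficient. The constant in the necessary condition depends on the power of the logarithm.

### 3.3 Sketch of Proof of Theorem 2

**STEP 1.** We build a line of cells in which each cell is itself a line of cells, to depth $q$. A line is normally entered at its near end, and with a small probability at its far end.

**STEP 2.** A *channel* of a cell is a set of memory values at its entrance and exit that is rarely entered or left during a passage. If the policy reaches the far end of the outermost line efficiently, some cell of that line has two disjoint channels.

**STEP 3.** The rare entries at the far end carry every existing channel through every inner cell. These channels cannot also supply the net motion toward the far end of the inner line. So some inner cell has one more channel.

**STEP 4.** At depth $q$ a single state has $q+1$ disjoint channels, which is impossible with $q$ memory values.

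## 4. Applications

### 4.1 Estimation of Transition Matrices

Let $\hat M^{(l)}$ be the matrix of empirical transition frequencies under control $l$, and let $\|\cdot\|_\infty$ be the largest $\ell_1$ norm of a row. Put $T_\star=\Phi(\mathbf 1)$.

**Proposition 1.** *For every communicating CMC, $q\ge1$ and $\eta\in(0,1)$, there is a $q$-state policy with the following property. For all $\varepsilon,\delta\in(0,1)$,*
$$\mathbb P\Big(\max_l\|\hat M^{(l)}-M^{(l)}\|_\infty\le\varepsilon\Big)\ge1-\delta$$
*whenever*
$$m\ge(1+\eta)\,T_\star\Big\lceil\frac{2}{\varepsilon^2}\Big(d+\ln\frac{2dk}\delta\Big)\Big\rceil+\frac C{\eta^2}A_q(d)\,\mathcal T\ln\frac{2dk}{\delta}.$$

The constant $T_\star$ is at most the return-time constant $T$ of Banerjee et al. (2022) for any logging policy. Indeed, their return-time assumption gives $\mathbb EN_e(m)\ge m/T-1$ for all $e$. Closing the trajectory into a circulation and letting $m\to\infty$ yields $T_\star\le T$.

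The next proposition shows that a different estimator cannot remove the cost of limited memory. In it, both logging policies are fixed before the unknown CMC is chosen.

**Proposition 2.** *Let $\varepsilon<1/4$ and $d^{1/(2q-1)}\ge Cq^5$. There are an integer $m_0$ and a finite class of CMCs, with at most $2d$ states and two controls, such that:*

1. *Under one history-dependent policy, the empirical estimator from $m_0$ samples is $\varepsilon$-accurate with probability at least $3/4$ on every member of the class.*
2. *For every $q$-state policy, every estimator from $m\le c\,q^{-6}d^{1/(2q-1)}m_0$ samples fails to be $\varepsilon$-accurate with probability at least $1/3$ on some member.*

### 4.2 Optimal Policy Recovery

A CMC can be realized by giving each pair an independent i.i.d. sequence of successors (Billingsley 1961; Banerjee et al. 2022). Meeting the quotas $b\equiv n$ reveals the first $n$ terms of every sequence. Hence any procedure that needs $n$ independent samples per pair can be run on the logged trajectory, at the sample size in Theorem 1 with $\Phi(b)=nT_\star$.

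For example, take known rewards in $[0,1]$, a discount factor $\alpha_{dis}$ and $\varepsilon\le(1-\alpha_{dis})^{-1}$. The planner of Li et al. (2024) returns an $\varepsilon$-optimal policy with high probability when $n$ is of order $(1-\alpha_{dis})^{-3}\varepsilon^{-2}$, up to a logarithmic factor.

## 5. Conclusions

History dependence can reduce the sample complexity of a CMC by a factor of order $d$. About $\log\log d$ bits of memory recover this gain up to logarithmic factors, and fewer do not. Three questions remain.

**The exact exponent.** For fixed $q\ge2$, the exponent of $\Gamma_q$ lies between $1/(2q-1)$ and $1/q$. We do not know its value.

**Unknown dynamics.** Our construction uses the transition matrices. It would be useful to know how coarse a pilot estimate suffices to design an almost equally good policy.

**Structured chains.** The lower bound uses deep nesting and rare transitions. Queueing and inventory models may need only a bounded number of memory states.

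---

## Appendix A. Technical Desiderata

For nonnegative weights $w(u,v)$ on ordered pairs of a finite set $V$, define
$$\mathcal E_w(h)=\sum_{u,v}w(u,v)\big(h(u)-h(v)\big)^2,\qquad R_w(u,v)=\sup_h\frac{(h(u)-h(v))^2}{\mathcal E_w(h)}.$$
Thus $R_w$ is the effective resistance for the conductances $w(u,v)+w(v,u)$. We use three classical facts.

**(F1)** (Foster 1949.) Summing over pairs of positive weight, $\sum w(u,v)R_w(u,v)\le|V|-1$.

**(F2)** (Tutte 1961; Nash-Williams 1961, in fractional form.) If every cut has conductance at least $2$, there is a random spanning tree that contains each edge with probability at most its conductance.

**(F3)** Suppose the weights are strongly connected and *balanced*, meaning that in-weight equals out-weight at each vertex. Consider the walk that picks arcs in proportion to their weights. Let $\Sigma$ be the total weight, and let $h(z)$ be the probability of reaching $u$ before $v$ from $z$. Then the expected commute time is
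$$\operatorname{comm}(u,v)=2\Sigma/\mathcal E_w(h).$$

To check (F3), let $P$ be the kernel and $w(z)$ the out-weight. Balance gives
$$\mathcal E_w(h)=2\sum_zw(z)h(z)(h-Ph)(z)=2w(u)\big(1-Ph(u)\big).$$
The escape probability $1-Ph(u)$ equals $\Sigma/(w(u)\operatorname{comm}(u,v))$ in any irreducible chain (Aldous and Fill 2002, Chapter 2).

The next two lemmas supply the landmarks. A flow $x$ defines weights on $\chi$ by $x(s,t)=\sum_lx_{(s,l)}M_{(s,l)}(t)$.

**Lemma 2.** *Let $B\ge1$. There are a circulation $x\ge\mathbf 1$ with $|x|\le\mathcal T$ and a set $W\ni r$ with $|W|-1<d/B$, such that every state $s$ satisfies $R_x(s,z)\le16B$ for some $z\in W$.*

Suppose $\operatorname{div}f=\alpha-\beta$, where $\alpha,\beta\ge0$ have disjoint supports. The *$f$-walk* at state $s$ uses control $l$ with probability proportional to $f_{(s,l)}$, and stops with probability proportional to $\beta_s$. It is defined on the states where these weights are not all zero, and it never leaves that set.

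**Lemma 3.** *Let $B\ge1$, $\Lambda=\lceil16B\ln(16B)\rceil$ and $r\in W\subseteq\chi$. There are flows $f,g$, vectors $\alpha,\beta\ge0$ with disjoint supports in $W$, and a set $W'$ with $r\in W'\subseteq W$, such that:*

1. *$\operatorname{div}f=-\operatorname{div}g=\alpha-\beta$ and $|f|+|g|\le\mathcal T$.*
2. *From every starting point, the $f$-walk stops within $2\mathcal T$ steps in expectation.*
3. *$|W'|-1\le(|W|-1)/B$.*
4. *With $w(s,z)=\alpha_s\,\mathbb P_s(\text{the }f\text{-walk stops at }z)$, every $s\in W\setminus W'$ satisfies $R_w(s,z)\le4\Lambda$ for some $z\in W'$.*

The last lemma is a standard consequence of Kac's moment formula.

**Lemma 4.** *Let $\tau$ be the number of steps until a Markov chain first makes a transition of a specified kind. Suppose $\mathbb E_z\tau\le H$ for every initial state $z$. Then, for $\eta\in(0,1]$ and $\lambda=\eta/(2H)$,*
$$\mathbb E_ze^{\lambda\tau}\le\exp\big((1+\eta)\lambda\,\mathbb E_z\tau\big).$$

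## Appendix B. Lower Bound Example

Let $K$ be a sufficiently large universal integer, and let $B\ge1$ be an integer. Put
$$p=\frac1{Kq^2B},\qquad n_0=Kq^2,\qquad L_1=Kq^2B,\qquad L_i=K^2q^8B^2\quad(2\le i\le q).$$
Also put $u_0=1$, $u_i=L_1\cdots L_i$ and $T_0=Bn_0u_q$. The controls are *left* and *right*.

A block of level $0$ is one state, which is both its entrance and its exit. A block of level $i\ge1$ has three parts:

- a corridor of $u_i$ states, the first of which is the entrance of the block;
- $L_i$ blocks of level $i-1$, called its cells and numbered $1,\dots,L_i$;
- an exit state.

Both controls advance one step along the corridor. From the last corridor state, the chain enters cell $L_i$ with probability $p$ (a *far move*) and cell $1$ otherwise (a *near move*).

At the exit of cell $j$, *left* leads to the entrance of cell $j-1$, or to the exit of the block if $j=1$. The control *right* leads to the entrance of cell $j+1$, except that it acts as *left* if $j=L_i$.

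The CMC consists of $n_0$ blocks of level $q$ in a ring, with each exit leading to the next entrance. It is communicating. By induction, a block of level $i$ has at most $(2i+1)u_i$ states. So the number of states is at most
$$3qn_0u_q=3K^{2q}q^{8q-3}B^{2q-1}\le(C_0q^5B)^{2q-1}\tag{1}$$
for a universal constant $C_0$.

**Proposition 3.** *Some history-dependent policy visits all states in expected time at most $8qT_0/B$, from every initial state.*

**Proposition 4.** *Let $(X_t,Y_t)$ be any time-homogeneous Markov chain on $\chi\times\{0,\dots,q-1\}$ in which $X_t$ makes only the moves above. Suppose that far moves have probability $p$ whatever the value of $Y_t$. Start at the entrance of a block of level $q$. Then some state is visited by time $T_0/2$ with probability less than $1/4$.*

Proposition 4 also covers policies that may look at the next state when updating their memory.

## Appendix C. Proofs of Theorems

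### C.1 Proof of Theorem 1

**Construction.** Let $B=d^{1/q}$, and take $x$ and $W_1$ from Lemma 2. For $j=1,\dots,q-1$, apply Lemma 3 to $W_j$, obtaining $f^j,g^j,\alpha^j,\beta^j,w_j$ and $W_{j+1}$. Then $|W_q|-1<d/B^q=1$, so $W_q=\{r\}$.

Let $\mu=|x|+\sum_j(|f^j|+|g^j|)$, so that $\mu\le q\mathcal T$. Let $y$ be an optimal circulation for $\Phi(b)$, rescaled to have mass $\mu/\eta$. Put
$$F^0=x+y+\sum_jg^j,\qquad F^j=f^j\quad(j\ge1).$$
Form a weighted directed multigraph on the nodes $(s,j)$, where $j\in\{0,\dots,q-1\}$ is called the *layer*. It has two kinds of arcs.

- For each pair $e=(s,l)$, a *real* arc from $(s,j)$ to $(t,j)$ has label $e$ and weight $F^j_eM_e(t)$.
- For $j\ge1$, a *switch* from $(s,0)$ to $(s,j)$ has weight $\alpha^j_s$, and a switch from $(s,j)$ to $(s,0)$ has weight $\beta^j_s$.

Discard nodes of weight zero. By Lemma 3(1), the weights are balanced.

Layer $0$ is strongly connected because $x\ge\mathbf 1$. Every node leads to layer $0$ by Lemma 3(2). Balance gives a stationary measure of full support, so there are no transient nodes and the weighted walk is irreducible.

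This walk defines a $q$-state policy whose memory is the layer, initially $0$. At each step the policy simulates switches until it selects a real arc. It then applies the control of that arc and remembers its layer.

The real arcs have total weight $\Sigma_0=(1+1/\eta)\mu$. Since $|\beta^j|=|\alpha^j|\le|f^j|$, the total weight of all arcs satisfies
$$\Sigma\le3\Sigma_0\le6q\mathcal T/\eta.\tag{2}$$

**Commute times.** Fix distinct states $u,v$. Let $h$ be the probability of reaching $(u,0)$ before $(v,0)$, and put $h_0=h(\cdot,0)$. Write $\mathcal E(h)$ for the energy of $h$ in the multigraph. Since $F^0\ge x$, we have $\mathcal E(h)\ge\mathcal E_x(h_0)$. We claim that also
$$\mathcal E(h)\ge\mathcal E_{w_j}(h_0)\qquad(1\le j\le q-1).$$

Consider a sojourn that takes the switch from $(s,0)$ to $(s,j)$, follows the $f^j$-walk, and switches back at a state $z$. The first increment of $h$ is deterministic. The later increments are martingale differences, because $h$ is harmonic on layer $j$. Hence $\mathbb E(h_0(z)-h_0(s))^2$ equals the expected sum of the squared increments.

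Now multiply by $\alpha_s^j$ and sum over $s$. The weighted expected numbers of visits to the nodes of layer $j$ solve the same linear system as the node weights. The solution is unique by Lemma 3(2). So each arc involved is counted exactly with its weight, and the claim follows.

By (F3),
$$\operatorname{comm}\big((u,0),(v,0)\big)\le2\Sigma\,\min\Big\{R_x(u,v),\ \min_jR_{w_j}(u,v)\Big\}.$$
Commute times satisfy the triangle inequality. Passing through $W_1,\dots,W_q$ gives, for every state $s$,
$$\operatorname{comm}\big((s,0),(r,0)\big)\le2\Sigma\big(16B+4\Lambda(q-1)\big)\le8q\Lambda\Sigma.\tag{3}$$

**Meeting the quotas.** Fix $e=(s,l)$, and call a use of $e$ in layer $0$ a *success*. Wald's identity, applied to excursions from $(s,0)$, shows that a success occurs within $\Sigma/F^0_e\le\Sigma$ expected steps from that node.

From an arbitrary node, the walk reaches layer $0$ within $2\mathcal T$ expected real steps. By (3), it then reaches $(s,0)$ within $16q\Lambda\Sigma$ more. So by (2) the expected time to a success is at most
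$$H:=2\mathcal T+16q\Lambda\Sigma+\Sigma\le CA_q(d)\,\mathcal T/\eta.$$

The node reached after a success has a fixed law. The numbers of real steps between successes are therefore i.i.d., and independent of the time of the first success. By the ergodic theorem their mean is
$$\Sigma_0/F^0_e\le(1+\eta)\Phi(b)/b_e.$$
Lemma 4 and Markov's inequality give
$$\mathbb P\big(N_e(m)<b_e\big)\le\exp\Big(\frac\eta{2H}\big[(1+\eta)H+(1+\eta)^2\Phi(b)-m\big]\Big).$$
This is at most $\delta/(dk)$ once
$$m\ge(1+\eta)^2\Phi(b)+\frac{2H}\eta\Big(1+\ln\frac{dk}\delta\Big).$$
A union bound over pairs, with $\eta/3$ in place of $\eta$, proves the inequality.

**Computation.** The proofs of Lemmas 2 and 3 use an optimal tour only to bound the values of linear programs. The program for $x$ is solvable by minimum-cut separation.

In Lemma 3, once the random set $Z$ is drawn, minimizing $|f|+|g|$ subject to (4) below is a linear program of polynomial size. With probability at least $1/2$, the set $Z$ meets its size bound and the value is at most $\mathcal T$. We repeat the draw and keep the best solution among the sets of admissible size. The failure probability decreases exponentially in the number of draws. Stopping probabilities and resistances are found by solving linear systems. ∎

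### C.2 Proof of Theorem 2

Let $B=\lfloor d^{1/(2q-1)}/(C_0q^5)\rfloor$. If $B=0$, the claim follows from $m_q\ge m_\infty$ when $c$ is small. Otherwise take the CMC of Appendix B, which has at most $d$ states by (1).

Slow it down by a factor $A=16nd$. That is, at each step make a move of the original CMC with probability $1/A$, and otherwise stay in place.

*An unrestricted policy.* Follow the policy of Proposition 3. On first reaching a state, pause to use each control $n$ times. With probability at least $7/8$, no move occurs during any pause. By Markov's inequality, the remaining steps number at most $64AqT_0/B$ with probability at least $7/8$. Hence
$$m_\infty(b,1/4)\le65AqT_0/B.$$

*A $q$-state policy.* Observe the state and the memory immediately after each move. This gives a chain to which Proposition 4 applies. By Chebyshev's inequality, more than $T_0/2$ moves occur in $AT_0/4$ steps with probability at most $4/T_0\le1/12$. So some state is unvisited after $AT_0/4$ steps with probability at least $2/3$, and
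$$m_q(b,1/4)\ge AT_0/4.$$

The ratio is at least $B/(260q)$, which proves the theorem. ∎

## Appendix D. Proofs of Applications

### D.1 Proof of Proposition 1

Let $n$ be the integer inside the ceiling. Apply Theorem 1 with $b\equiv n$ and confidence parameter $\delta/2$. The policy constructed there does not depend on $n$ or $\delta$.

Let $\hat M_{e,N}$ be the empirical law of the first $N$ terms of the i.i.d. sequence attached to $e$. For each $S\subseteq\chi$, Hoeffding's exponential supermartingale and Ville's inequality give
$$\mathbb P\big(\hat M_{e,N}(S)-M_e(S)>\varepsilon/2\text{ for some }N\ge n\big)\le e^{-n\varepsilon^2/2}.$$
Summing over $e$ and $S$ gives at most $dk\,2^de^{-n\varepsilon^2/2}\le\delta/2$. Outside this event, every row with at least $n$ observations has $\ell_1$ error at most $\varepsilon$. ∎

### D.2 Proof of Proposition 2

Take the slowed CMC of Appendix C.2, with $A$ to be chosen, and call its states *positions*. Attach a binary mark to the state. At each step the mark is drawn afresh, and equals $1$ with probability $\vartheta_t$, where $t$ is the new position. The class is indexed by $\vartheta\in\{1/4,3/4\}^\chi$, and the initial position is as in Proposition 4.

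For part 1, use the unrestricted policy of Appendix C.2, with each control used $n'$ times in each pause. Choose $n'$ large, and then $A\ge32n'd$. The pauses are uninterrupted with probability at least $15/16$. For large $n'$, the estimate in Appendix D.1 bounds the remaining statistical failure probability by $1/16$. So $m_0=65AqT_0/B$ suffices.

For part 2, fix $\vartheta$ and a $q$-state policy. Given the current position, the current mark is independent of the past and of the current memory. So position and memory form a Markov chain, and the argument of Appendix C.2 applies. With probability at least $2/3$, some position $s$ is unvisited after $AT_0/4$ steps.

Under the uniform prior on $\vartheta$, the posterior of such a $\vartheta_s$ is uniform. An estimate with error less than $1/4$ determines every $\vartheta_s$. Hence the average failure probability is at least $1/3$. ∎

## Appendix E. Proofs of Propositions and Lemmas

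### E.1 Proof of Lemma 1

An optimal tour contains a journey from $r$ to each state and a journey back. So each of these journeys can be made in expected time at most $\mathcal T$.

Run a policy from $r$ for $m=m_\infty(b,\delta)$ steps, and then return to $r$. The expected counts form a circulation that is at least $(1-\delta)b$ and has mass at most $m+\mathcal T$. This gives the first inequality.

Now let $m=m_\infty(b,1/2)$. Repeated attempts of length $m$ meet the quotas in expected time at most $2m$. Further attempts reach $r$ in expected time at most $2m$. The result is a tour whose expected counts form a circulation that is at least $b$. ∎

### E.2 Proof of Lemma 2

Let $x$ have minimum mass among the circulations satisfying $x\ge\mathbf 1$ and
$$\sum_{s\in S,\,t\notin S}x(s,t)\ge1\qquad\text{for all }\emptyset\ne S\subsetneq\chi.$$
The expected counts of an optimal tour qualify, so $|x|\le\mathcal T$.

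Let $W\ni r$ be maximal among sets whose pairwise resistances exceed $16B$. It remains to bound $n=|W|$, and we may assume $n\ge2$.

Every cut has conductance at least $2$, so (F2) supplies a random spanning tree. Walk around the tree, using each edge twice, and cut this closed walk at the first visits to the points of $W$. At least $n/2$ of the $n$ pieces have length at most $4d/n$.

Let $w(u,v)$ be the probability that one of these short pieces runs from $u$ to $v$. Then $\sum w(u,v)\ge n/2$, and the Cauchy–Schwarz inequality gives $\mathcal E_w\le(8d/n)\,\mathcal E_x$. By (F1), some distinct $u,v\in W$ have $R_w(u,v)<2$. Hence $16B<R_x(u,v)<16d/n$, so $n<d/B$. ∎

### E.3 Proof of Lemma 3

Put $n=|W|-1$ and $\rho=1/(16B)$. If $n=0$, take all vectors to be zero. Otherwise let $Z$ contain $r$, and contain each other point of $W$ independently with probability $\rho$.

**Existence of cheap flows.** Independently of $Z$, run an optimal tour and draw $J$ uniformly from $\{1,\dots,\Lambda\}$. List $W$ in order of first visit as $v_0=r,v_1,\dots,v_n$. The *lag* of $v_i\notin Z$ is
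$$i-\max\{i'<i:\ v_{i'}\in Z\}.$$
Raise a flag at the first visit to each point of lag $J$. Lower it at the next first visit to a point of $Z$, or at the end of the tour.

Conditionally on $Z$, let $f$ and $g$ be the expected counts with the flag up and down, respectively. The flag changes at stopping times, so $\operatorname{div}f=\alpha-\beta$. Here $\beta$ is supported on $Z$, and
$$\alpha_s=\Lambda^{-1}\,\mathbb P(\text{the lag of }s\text{ is at most }\Lambda\mid Z)\qquad(s\in W\setminus Z).$$
Moreover $f+g$ is a circulation of mass $\mathcal T$.

A lag exceeds $\Lambda$ only if the preceding $\Lambda$ points are all outside $Z$. This has probability at most $(1-\rho)^\Lambda\le\rho$. By Markov's inequality, with probability at least $1/2$ we therefore have $|Z|-1\le4\rho n$ and
$$\operatorname{div}f=-\operatorname{div}g=\alpha-\beta,\qquad0\le\alpha\le\frac1\Lambda,\qquad\sum_{s\in W\setminus Z}(1-\Lambda\alpha_s)\le4\rho n,\tag{4}$$
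with $\alpha$ supported on $W\setminus Z$ and $\beta\ge0$ supported on $Z$.

Fix such a $Z$ and a solution of (4) that minimizes $|f|+|g|$. This proves part 1.

**Duration.** The flow $f$ has minimum mass among flows with its divergence. By linear programming duality, there is a function $\psi$ such that $\psi(s)-M_e\psi\le1$ for every $e=(s,l)$, with equality when $f_e>0$.

Any state can reach any other within $2\mathcal T$ expected steps, so $\max\psi-\min\psi\le2\mathcal T$. Each step of the $f$-walk lowers $\psi$ by $1$ in expectation. This proves part 2.

**The new landmarks.** The weights $w$ form a bipartite graph between $Z$ and the sources, meaning the points with $\alpha_s>0$. Testing with the indicator of a source $s$ gives $R_w(s,z)\ge1/\alpha_s$. So each term on the left of
$$\sum_{s:\,\alpha_s>0}\Big(\sum_zw(s,z)R_w(s,z)-1\Big)\le|Z|-1$$
is nonnegative, and the inequality itself is (F1).

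It follows that at most $|Z|-1$ sources have $\sum_zw(s,z)R_w(s,z)>2$. By (4), at most $8\rho n$ points of $W\setminus Z$ have $\alpha_s<1/(2\Lambda)$. Let $W'$ consist of $Z$ and these two sets of exceptions. Then
$$|W'|-1\le16\rho n=n/B.$$
Every other point $s$ of $W$ has some $z\in Z$ with $R_w(s,z)\le2/\alpha_s\le4\Lambda$. This proves parts 3 and 4. ∎

### E.4 Proof of Lemma 4

We have $\tau^n\le n\sum_{t<\tau}(\tau-t)^{n-1}$. The Markov property and induction give $\mathbb E_z\tau^n\le n!\,H^{n-1}\mathbb E_z\tau$. Hence
$$\mathbb E_ze^{\lambda\tau}\le1+\frac{\lambda\,\mathbb E_z\tau}{1-\lambda H}\le1+(1+\eta)\lambda\,\mathbb E_z\tau.\qquad∎$$

### E.5 Proof of Proposition 3

Let $t_i$ be the expected time to cross a block of level $i$ using only *left*. Then $t_0=1$ and
$$t_i\le u_i+1+(1+pL_i)\,t_{i-1}.$$
Since $p+1/L_i\le1/2$, induction gives $t_i\le4u_i$.

To visit all of a block, first move to its last cell, crossing each cell on the way in this manner. Then come back, visiting all of each cell recursively. The expected time $c_i$ satisfies $c_0=1$ and
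$$c_i\le u_i+1+L_i(t_{i-1}+c_{i-1}).$$
Hence $c_i\le(6i+1)u_i$.

From any state, repeated use of *left* reaches the entrance of a block of level $q$ within $1+6\sum_{i=1}^qu_i\le n_0u_q$ expected steps. The total is therefore at most $8qn_0u_q=8qT_0/B$. ∎

### E.6 Proof of Proposition 4

Suppose that every state is visited by time $T_0/2$ with probability at least $1/4$. We derive a contradiction.

#### Passages, channels and labellings

Before each move, send the chain to a cemetery $\dagger$ with probability $1/T_0$. The expected lifetime is $T_0$, and every state is visited before death with probability at least $1/8$. All functions below vanish at $\dagger$.

A *passage* through a block runs from an arrival at its entrance until the arrival at its exit or at $\dagger$. The *load* of a block of level $i$ is the expected time spent in it, divided by $u_i$. Since $u_i\le T_0/2$, each passage spends expected time at least $u_i/2$ in the block. Hence
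$$\text{a block of load at most }3B\text{ has at most }6B\text{ passages in expectation.}\tag{5}$$

The *ports* of a block are the pairs (state, memory) whose state is its entrance or its exit. There are $2q$ ports, or $q$ at level $0$. Every passage has two ends, which coincide at level $0$. For a set $S$ of ports, define:

- $\operatorname{vol}(S)$, the expected number of ends of passages that lie in $S$;
- $\partial(S)$, the expected number of passages with exactly one end in $S$.

Call $S$ a *channel* if $\operatorname{vol}(S)>0$ and $\partial(S)\le(p/12)\operatorname{vol}(S)$.

Let $G$ be a block of level at least $1$. A *labelling of size $n$* consists of functions $\varphi_1,\dots,\varphi_n\ge0$ on $G\times\{0,\dots,q-1\}$ and numbers $\lambda_1,\dots,\lambda_n>0$. We require $\sum_a\varphi_a\le1$ and $\sum_a\lambda_a\le1/(Kq^2)$, together with two conditions for each $a$.

- **(L1)** Take any sequence of non-overlapping time intervals, bounded by stopping times, each contained in one passage through $G$. The squared increments of $\varphi_a$ over these intervals have expected sum at most $\lambda_a$.
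- **(L2)** In every cell of $G$, the ports with $\varphi_a\ge2/3$ have volume at least $\lambda_a$.

**Claim A.** *A block of level at least $1$ with load at most $3B$ and $n$ disjoint channels has a labelling of size $n$.*

**Claim B.** *Suppose a block of level $i\ge1$ has load at most $(1+1/q)^{q-i}B$ and a labelling of size $n\le q$. Then one of its cells has load at most $(1+1/q)^{q-i+1}B$ and has $n+1$ disjoint channels.*

The claims finish the proof as follows. Some block of level $q$ has load at most $B$, and the probability of dying in it is at most $Bu_q/T_0=1/n_0$. So $\varphi_1\equiv1$ and $\lambda_1=1/n_0\le1/8$ form a labelling of size $1$.

Since $(1+1/q)^q<3$, we may apply Claims B and A alternately. This produces a block of level $0$ with $q+1$ disjoint nonempty sets of ports. But such a block has only $q$ ports.

#### Proof of Claim A

For a channel $S$, let $\varphi$ be the probability that the current passage ends in $S$. Put $\lambda=(p/12)\operatorname{vol}(S)$. The channels are disjoint, so these functions sum to at most $1$. By (5), the numbers $\lambda$ sum to at most $pB=1/(Kq^2)$.

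Along a passage $\varphi$ is a martingale, and its initial value is the conditional mean of $\mathbf 1_S(\text{end})$. By orthogonality of martingale increments, the expected sum in (L1) is at most
$$\mathbb E\sum_{\text{passages}}\big(\mathbf 1_S(\text{end})-\mathbf 1_S(\text{start})\big)^2=\partial(S)\le\lambda.$$

For (L2), fix a cell. The expected number of passages that start in $S$ is at least
$$\tfrac12\big(\operatorname{vol}(S)-\partial(S)\big)\ge\tfrac13\operatorname{vol}(S).$$
Each of them, with probability at least $p$, either dies in the corridor or makes a far move. In that case it enters the chosen cell unless it dies first.

Stop each passage from $S$ when it enters the cell or ends. By optional stopping, the expected sum of $1-\varphi$ at these times is at most $\partial(S)$. So the expected number stopped with $\varphi<2/3$, including those that die, is at most $3\partial(S)\le(p/4)\operatorname{vol}(S)$. At least
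$$\Big(\frac p3-\frac p4\Big)\operatorname{vol}(S)=\lambda$$
passages, in expectation, therefore enter the cell at a port with $\varphi\ge2/3$. ∎

#### Proof of Claim B

Write $G$ for the block and $L=L_i$. Let $h$ be the probability of reaching the entrance of cell $L$ before the current passage through $G$ ends. Let $\kappa$ be the expected number of passages that reach it. Then $\kappa\ge1/8$.

**Choosing a cell.** For a function $\varphi$, let $v_j(\varphi)$ be the expected sum of its squared increments over the passages through cell $j$. Let $v_j'$ be the expected sum of the squared increments of $h$ over the moves out of the exit of cell $j$. By (L1), $\sum_jv_j(\varphi_a)\le\lambda_a$.

Along a passage through $G$, the process $(1-h)^2$ is a submartingale. Its expected total increase is at most $2h(\text{start})$. Over the intervals that define $v_j(h)$ and $v_j'$ for $j\le L-2$, the process $h$ is a martingale. There the expected squared increment of $h$ equals the expected increase of $(1-h)^2$. Hence
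$$\sum_{j\le L-2}\big(v_j(h)+v_j'\big)\le2\kappa.$$

The quantities $\sum_av_j(\varphi_a)/\lambda_a+(v_j(h)+v'_j)/\kappa$ thus sum to at most $3q$ over $j\le L-2$. Fewer than $L/(4q)$ of them exceed $12q^2/L$. Also, at least $L/(q+1)$ cells have load at most $1+1/q$ times that of $G$.

So we can fix a cell $j\le L-2$ that has the required load and satisfies
$$v_j(\varphi_a)\le\frac{12q^2\lambda_a}{L}\quad\text{for all }a,\qquad v_j(h)+v_j'\le\frac{12q^2\kappa}L.\tag{6}$$
From now on, ports, $\operatorname{vol}$ and $\partial$ refer to cell $j$.

**The inherited classes.** For each $a$, the interval $(1/2,2/3)$ contains an open subinterval of length at least $1/(18q)$ that contains no value of $\varphi_a$ at a port. Let $S_a$ be the set of ports where $\varphi_a$ lies above this subinterval. The sets $S_a$ are disjoint because $\sum_a\varphi_a\le1$. By (L2) and (6),
$$\operatorname{vol}(S_a)\ge\lambda_a,\qquad\partial(S_a)\le(18q)^2v_j(\varphi_a)\le Cq^4\lambda_a/L.\tag{7}$$

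Let $S_0$ be the set of remaining ports. On each $S_a$ with $a\ge1$, let $\theta$ be a median of $h$ over $S_a$, weighted by volume. Put $\theta=0$ on $S_0$.

**The function $h$ is not constant on the classes.** We show that
$$\sum_{\text{ports }z}\operatorname{vol}(z)\,|h(z)-\theta(z)|\ge\kappa/2.\tag{8}$$

The function $h$ is harmonic on cells $1,\dots,j$. A stay in these cells begins with a near move or with a move from cell $j+1$ to cell $j$. It ends with a move from cell $j$ to cell $j+1$, or at a point where $h=0$. Evaluating $h$ just after each move, optional stopping gives
$$\mathbb E\sum_{j\to j+1}h\;-\;\mathbb E\sum_{j+1\to j}h\;=\;\mathbb E\sum_{\text{near moves}}h\;\ge\;\kappa-6pB.\tag{9}$$
The last inequality holds because, by (5), there are at most $6pB$ far moves in expectation.

An *excursion* starts at an exit port of cell $j$ with a move to cell $j+1$. It ends at the next entrance to cell $j$, or at $\dagger$. Distinct excursions that survive end with distinct moves $j+1\to j$. Since $h\ge0$, (9) and the Cauchy–Schwarz inequality give
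$$\mathbb E\sum_{\text{excursions}}\big(h(\text{start})-h(\text{end})\big)\ge\kappa-6pB-\sqrt{6Bv_j'}\ge\kappa-\frac6K-\sqrt{\frac{72\kappa}K}.\tag{10}$$
Here we used (5), (6) and $L\ge Kq^2B$.

Next, $\theta$ can change over an excursion only if some $\varphi_a$ changes by at least $1/(18q)$. Apply (L1) to the intervals from each arrival at the exit of cell $j$ until the next entrance to it, or until the passage through $G$ ends. These intervals include all excursions, so
$$\mathbb E\sum_{\text{excursions}}\big|\theta(\text{start})-\theta(\text{end})\big|\le(18q)^2\sum_a\lambda_a\le\frac{324}K.\tag{11}$$

Apart from $\dagger$, the endpoints of excursions are distinct ends of passages through cell $j$. Subtracting (11) from (10) therefore proves (8), since $\kappa\ge1/8$ and $K$ is large.

**One more channel.** By (8), some port $z$ satisfies $\operatorname{vol}(z)\Delta\ge\kappa/(4q)$, where $\Delta=|h(z)-\theta(z)|\le1$. By (5), $\operatorname{vol}(z)\le12B$, so $\Delta\ge1/(384qB)$.

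Between $\theta(z)$ and $h(z)$ there is an open interval $I$ of length at least $\Delta/(3q)$ that contains no value of $h$ at a port. Let $S_a$ be the class of $z$. Let $S'$ be the part of $S_a$ where $h$ lies on the same side of $I$ as $h(z)$.

- If $a\ge1$, replace $S_a$ by the two sets $S'$ and $S_a\setminus S'$. By the choice of a median, both have volume at least $\operatorname{vol}(z)$.
- If $a=0$, add $S'$ to the list $S_1,\dots,S_n$.

We now have $n+1$ disjoint sets of positive volume. If $i=1$, the cell has level $0$, so $\partial$ vanishes and all these sets are channels.

Suppose $i\ge2$. A passage with exactly one end in a new set $S$ either has exactly one end in one of $S_1,\dots,S_n$, or carries $h$ across $I$. By (6) and (7),
$$\frac{\partial(S)}{\operatorname{vol}(S)}\le\frac{4q\Delta}\kappa\Big(\frac{Cq^2}L+\frac{9q^2}{\Delta^2}\cdot\frac{12q^2\kappa}L\Big)\le\frac{Cq^6B}L=\frac{Cp}K.$$
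By (7), the unchanged sets satisfy the same bound. The constant $C$ here does not depend on $K$, so the bound is at most $p/12$ when $K$ is large. All $n+1$ sets are therefore channels. This proves Claim B and Proposition 4. ∎
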